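\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sel}{\mathsf{Sel}}
\DeclareMathOperator{\ag}{ag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\artanh}{artanh}

\title{Traceability Codes: The Exact Alphabet Threshold\\
and Singleton Bounds from Admissible Selections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

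\begin{abstract}
A code is a $k$-traceability code if, whenever at most $k$ codewords are spliced
position by position, every codeword nearest to the result is one of those
spliced. Large minimum distance guarantees this property, and two open questions
ask how much better other codes can do. We answer both for every $k\ge2$. First,
$q$-ary $k$-traceability codes of positive rate exist if and only if
$q\ge k^2-\lfloor k/2\rfloor$, which settles a question of Barg and Kabatiansky.
Second, at fixed length $n$ the largest such code has
$\Theta(q^{\lceil n/k^2\rceil})$ words, which settles a question of Blackburn,
Etzion and Ng. We also prove that the asymptotic rate is at most $1/k^2$ over
every alphabet, a bound that is sharp as $q\to\infty$. The proofs adapt an idea
from the NL-PAC analysis of target-blind supervision: a uniform choice from each
admissible set agrees equally with all admissible selections. A coalition can use
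such a choice to keep all of its members equally far from its forgery.
\end{abstract}

\section{Introduction}\label{sec:intro}

A distributor can deter piracy by giving each user a different word of length $n$
over $q$ symbols, where the $j$th symbol names one of $q$ keys for the $j$th part
of a secret. Up to $k$ users may pool their keys and assemble a new word.
\citet{cfn} proposed to trace this forgery by accusing a user whose word is
nearest to it. The codes for which that accusation is always correct are the
\emph{$k$-traceability codes} \citep{ssw}.

Classical coding theory supplies a sufficient condition: any two codewords agree
in fewer than $n/k^2$ positions. A code with this property has at most
$q^{\lceil n/k^2\rceil}$ words by the Singleton bound, and it needs $q>k^2$ for
positive rate by the Plotkin bound. The condition is not necessary, so neither
bound applies to traceability codes in general. \citet{bk} asked for which
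$q\le k^2$ positive rate is possible. \citet{ben} asked whether the Singleton
bound survives up to a factor depending only on $n$ and $k$.

Formally, let $M_k(n,q)$ be the largest size of a $k$-traceability code in
$[q]^n$, and put
\[
  R_k(q):=\limsup_{n\to\infty}\frac{\log_q M_k(n,q)}{n},
  \qquad q_k:=k^2-\lfloor k/2\rfloor .
\]
Throughout, $k,q\ge2$.

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=*]
\item \textbf{Alphabet threshold.} $R_k(q)>0$ if and only if $q\ge q_k$
(Theorem~\ref{thm:threshold}). The thresholds for $k=2,3,4,5,6$ are
$3,8,14,23,33$.
\item \textbf{Fixed length.} $M_k(n,q)=\Theta_{n,k}(q^{\lceil n/k^2\rceil})$ for
all $n$ and $k$ (Theorem~\ref{thm:fixed}).
\item \textbf{Growing length.} $R_k(q)\le1/k^2$ for every $q$, and hence
$R_k(q)\to1/k^2$ as $q\to\infty$ (Theorem~\ref{thm:rate}).
\item \textbf{Number of keys.} Serving $M\to\infty$ users takes
$nq=\Omega(k^4\log M/\log k)$ keys (Corollary~\ref{cor:keys}). The
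$O(k^4\log M)$ keys of the open one-level scheme of \citet{cfn} are therefore
optimal among traceability codes up to a factor $O(\log k)$.
\end{enumerate}

\paragraph{Adjacent literatures.}
\citet{kab04} showed that $R_2(3)>0$, which determines the threshold for $k=2$.
\citet{ben} used random codes to show that $R_k(q)>0$ for
$q\ge k^2-\lceil k/2\rceil+1$. This number is $q_k$ for odd $k$ and $q_k+1$ for
even $k$. The best necessary condition we know of is $q\ge k+1$; see the survey of
\citet{kab19}. The main content of our first result is thus the converse, which
raises a linear bound to the exact quadratic one. At fixed length, the bound
$O(q^{\lceil n/k^2\rceil})$ was proved for $k=2$ by \citet{ben} and for $k=3$ by
\citet{smg}. \citet{owen} studied the constant in short lengths.

Every traceability code has the \emph{identifiable parent property} \citep{hllt},
which allows an arbitrary tracing rule. For that weaker property, $q=k+1$ already
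permits positive rate \citep{bcekz}, and the rate is at most
$1/(\lfloor k^2/4\rfloor+k)$ \citep{blackburn,alonstav}. The latter is the best
earlier bound on $R_k(q)$ for general $k$ and large $q$ that we know of. We
improve it by a factor tending to $4$.

\paragraph{Relation to NL-PAC and classical theory.}
\citet{nlpac} studies a learner who knows only a set $A(x)$ of admissible labels
at each input. That paper computes the minimax risk in two steps. A uniform draw
from $A(x)$, realized by a cyclic family of selectors, matches every admissible
selection with the same probability $1/|A(x)|$. Conversely, averaging over a
finite family of targets reduces the problem to one optimization per input. We
apply both steps with the coalition in the learner's role and its pooled symbols
as the admissible sets. The first step gives our attacks, and the second certifies
our codes. The additional work is to find, inside an arbitrary large code, a
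coalition and a victim for which the attack succeeds.

For that task we borrow three further ideas. Passing to a symmetric subcode by
Ramsey's theorem is standard for zero-rate list decoding \citep{blinovsky,abp}.
The fixed-length proof is a delta-system argument in the manner of
\citet{erdosrado} and \citet{furedi}. Estimating unseen symbols by counting
symbols seen once goes back to \citet{good}.

\paragraph{Scope of the results.}
The theorems concern zero-error tracing by Hamming distance. Our account of the
state of the art rests on the works cited, of which the latest on traceability
codes dates from 2019. We know of no later solution of either question, although
we cannot exclude one. The proofs use no earlier result on traceability codes.

\paragraph{Roadmap.}
Section~\ref{sec:setup} sets up admissible selections and cyclic forgeries.
Section~\ref{sec:threshold} determines the threshold, and
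Section~\ref{sec:singleton} proves the Singleton bounds.
Sections~\ref{sec:numerics} and~\ref{sec:discussion} give numerical values and
remaining questions. The longer proofs are in Appendix~\ref{app:proofs}.

\section{Traceability Setup and Admissible Geometry}\label{sec:setup}

\subsection{Codes and admissible selections}

For $x,y\in[q]^n$, let $\ag(x,y)$ be the number of positions where they agree, and
let $\dist(x,y)=n-\ag(x,y)$. For a tuple of symbols $b=(b_1,\dots,b_k)$, its
\emph{admissible set} is $A(b)=\{b_1,\dots,b_k\}$. We write $N_c(b)$ for the
multiplicity of the symbol $c$ in $b$, and $N_{\min}(b)=\min_{c\in A(b)}N_c(b)$.

\begin{definition}[Framing and traceability]
A \emph{coalition} is a tuple of words $y^1,\dots,y^k$, with repetitions allowed.
Its $j$th column is $y_j=(y^1_j,\dots,y^k_j)$, and its \emph{admissible
selections} form the set $\Sel=\prod_{j=1}^nA(y_j)$. The coalition \emph{frames} a
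word $x\notin\{y^1,\dots,y^k\}$ if some $d\in\Sel$ satisfies
\[
  \ag(d,x)\ge\ag(d,y^i)\qquad\text{for all }i\in[k].
\]
A code $C\subseteq[q]^n$ is a \emph{$k$-traceability code} if no coalition of
codewords frames a codeword.
\end{definition}

The property passes to subcodes. It is unaffected by enlarging the alphabet or
appending a constant position, so $M_k(n,q)$ is nondecreasing in $n$ and $q$.

\begin{example}[Two colluders]
Let $x=0000$, $y^1=0111$ and $y^2=2022$. The coalition copies $x$ in the first two
positions and takes turns in the last two. The result $d=0012$ agrees with each of
the three words twice, so $x$ is framed.
\end{example}

Call a code \emph{$\delta$-separated} if distinct codewords are at distance at
least $\delta n$. Let $H$ be the binary entropy function. The following facts are
standard.

\begin{proposition}[Greedy codes]\label{prop:greedy}
\begin{enumerate}[label=(\alph*)]
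\item $M_k(n,q)\ge2^{-n}q^{\lceil n/k^2\rceil}$.
\item For $0<\delta<1/2$, every $C\subseteq[q]^n$ has a $\delta$-separated subcode
of size at least $|C|\,q^{-(H(\delta)+\delta)n}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $t=\lceil n/k^2\rceil$. At most $2^nq^{n-t}$ words agree with a given word
in $t$ or more positions. Greedy choice therefore gives a code of the stated size
with all agreements at most $t-1$. An admissible selection agrees with some member
in at least $n/k$ positions, and with an outsider in at most $k(t-1)<n/k$.

(b) A ball of radius $\delta n$ has at most
$2^{H(\delta)n}q^{\delta n}\le q^{(H(\delta)+\delta)n}$ words. Choose greedily.
\end{proof}

\subsection{Cyclic forgeries}

A coalition aiming at $x$ copies $x_j$ wherever that symbol is admissible. At every
other position it must agree with some of its own members, and it has to decide
how to share this exposure.

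\begin{definition}[Rules and advantages]
The \emph{pattern} of $b\in[q]^k$ is the partition of $[k]$ into blocks of equal
symbols. A \emph{rule} assigns to each partition a nonempty set of \emph{eligible}
blocks. Under the \emph{uniform rule} every block is eligible. Under the
\emph{minority rule} the blocks of least size are eligible. The \emph{advantage}
of a symbol $a$ over member $i$ is
\[
  e_i(a,b):=
  \begin{cases}
    \one\{b_i\ne a\}, & a\in A(b),\\[4pt]
    -\dfrac{\one\{i\text{ lies in an eligible block}\}}
           {\text{number of eligible blocks}}, & a\notin A(b).
  \end{cases}
\]
\end{definition}

\begin{lemma}[Cyclic selector]\label{lem:cyclic}
For every rule and all words $x,y^1,\dots,y^k$, some $d\in\Sel$ satisfies
\[
  \ag(d,x)-\ag(d,y^i)\ \ge\ \sum_{j=1}^ne_i(x_j,y_j)-k^k
  \qquad\text{for all }i\in[k].
\]
\end{lemma}

\begin{proof}
Put $d_j=x_j$ wherever $x_j\in A(y_j)$. Each such position contributes exactly
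$e_i(x_j,y_j)$ to the left side. Group the other positions by the pattern of
$y_j$, which gives at most $k^k$ groups. In a group with $L$ positions and $r$
eligible blocks, let these blocks supply $d_j$ in cyclic order. Within the group,
$x$ never agrees with $d$, a member of an eligible block agrees at most $L/r+1$
times, and any other member never agrees.
\end{proof}

\section{Framing Values and the Exact Alphabet Threshold}\label{sec:threshold}

This section reduces the existence of positive-rate codes to the sign of a
function of one symbol distribution, and determines that sign.

\subsection{The value of one position}

Put the uniform prior on the members of the coalition. Against this prior, the best
admissible symbol can be chosen at each position separately.

\begin{definition}[Framing value]
For $a\in[q]$ and $b\in[q]^k$, set
\[
  g(a,b):=\max_{c\in A(b)}\Bigl(\one\{c=a\}-\frac{N_c(b)}k\Bigr)
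  =\begin{cases}
     1-N_a(b)/k, & a\in A(b),\\
     -N_{\min}(b)/k, & a\notin A(b).
   \end{cases}
\]
The \emph{framing value} of a law $p$ on $[q]$ is $G(p):=\E\,g(a,b)$, where
$a,b_1,\dots,b_k$ are i.i.d.\ with law $p$.
\end{definition}

The minority rule attains this value on average over the members:
\begin{equation}\label{eq:minority}
  \frac1k\sum_{i=1}^ke_i(a,b)=g(a,b).
\end{equation}
Every point mass has framing value zero.

\begin{theorem}[Sign of the framing value]\label{thm:sign}
\begin{enumerate}[label=(\alph*)]
\item If $q\ge q_k$, the uniform law on $[q]$ has $G<0$.
\item If $k\ge3$ and $q<q_k$, every law on $[q]$ other than a point mass has $G>0$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch; full proof in Appendix~\ref{app:sign}]
Apart from a correction for columns with $N_{\min}\ge2$, the value $G(p)$ is a sum
of one-variable terms. At the uniform law, the sign of this sum is that of
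$1-(1+1/k)(1-1/q)^{k-1}$, which changes at $q_k$. A tangent-line inequality extends
positivity to all laws without a heavy symbol. Laws with a heavy symbol are handled
by conditioning on how often that symbol occurs.
\end{proof}

\subsection{From one position to codes}

\begin{theorem}[Exact alphabet threshold]\label{thm:threshold}
For every $k\ge2$, $R_k(q)>0$ if and only if $q\ge k^2-\lfloor k/2\rfloor$.
\end{theorem}

The converse uses the following form of de Finetti's theorem.

\begin{fact}[\citealp{ryll}]\label{fact:ryll}
Let $Y_0,Y_1,\dots$ take values in a finite set. Suppose that
$(Y_{i_0},\dots,Y_{i_l})$ has the law of $(Y_0,\dots,Y_l)$ whenever
$i_0<\dots<i_l$. Then there is a random law $p$ such that, given $p$, the $Y_i$ are
i.i.d.\ with law $p$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
\emph{Achievability.} Let $q\ge q_k$, and let $G<0$ be the value of the uniform
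law. Draw $M=\lfloor\exp(nG^2/(2k+4))\rfloor$ independent uniform words, with $n$
so large that $M>k$. For words $x,y^1,\dots,y^k$ with distinct indices, Hoeffding's
inequality and $|g|\le1$ give
\[
  \Pr\Bigl[\sum_jg(x_j,y_j)\ge0\Bigr]\le e^{-nG^2/2}.
\]
Since $M^{k+1}e^{-nG^2/2}<1$, some outcome makes all these sums negative. Its words
are distinct, because $x=y^1$ would make every term nonnegative.

Suppose a coalition frames a codeword by means of $d$. Let $x$ be an outsider with
the largest agreement with $d$. Then no codeword agrees with $d$ more than $x$
does. Enlarge the coalition to $k$ distinct codewords other than $x$. The word $d$
remains admissible, so
\[
  0\le\ag(d,x)-\frac1k\sum_i\ag(d,y^i)\le\sum_jg(x_j,y_j)<0,
\]
a contradiction. Hence $R_k(q)>0$.

\emph{Converse for $k=2$.} Here $q=2$. The majority of three distinct binary words
is admissible for any two of them, and the word nearest to it is framed by the
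other two. Hence $M_2(n,2)\le2$.

\emph{Converse for $k\ge3$.} Suppose $q<q_k$ and $R_k(q)>0$. By
Proposition~\ref{prop:greedy}(b), for some $\delta>0$ there are $\delta$-separated
$q$-ary $k$-traceability codes of unbounded size.

The \emph{column law} of a tuple of words is the law of their symbols at a uniform
position. For each $r$, split the laws on $[q]^r$ into finitely many cells of
total-variation diameter at most $1/r$. Order a large enough code, and color each
increasing $r$-tuple of codewords by the cell of its column law. Ramsey's theorem
gives codewords $w^0,\dots,w^{2r-1}$ all of whose increasing $r$-tuples have the
same color. Their length $n_r$ tends to infinity with $r$.

Pad their column law with a constant symbol to obtain a law on the compact space
$[q]^{\mathbb N}$. Let $(Y_i)_{i\ge0}$ have a subsequential weak limit of these
laws. Any indices $i_0<\dots<i_l<r$ form the beginning of an increasing $r$-tuple.
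The column laws of $(w^{i_0},\dots,w^{i_l})$ and $(w^0,\dots,w^l)$ therefore differ
by at most $1/r$, and Fact~\ref{fact:ryll} applies to $(Y_i)$.

Separation gives $\Pr[Y_0\ne Y_1]\ge\delta$, so with positive probability $p$ is
not a point mass. By Theorem~\ref{thm:sign}(b), $\gamma:=\E\,G(p)>0$. Under the
minority rule, symmetry and \eqref{eq:minority} give
$\E\,e_i(Y_0,(Y_1,\dots,Y_k))=\gamma$ for every $i$.

Take $x=w^0$ and $y^i=w^i$, with $r$ large in the subsequence. Then
$\sum_je_i(x_j,y_j)\ge\gamma n_r/2>k^k$ for every $i$. By Lemma~\ref{lem:cyclic},
$x$ is framed, a contradiction.
\end{proof}

\section{Singleton Bounds for Traceability Codes}\label{sec:singleton}

Above the threshold, a typical coalition fails. A large code nevertheless contains
coalitions whose members agree with the victim on different prescribed sets of
positions. We exploit this first at fixed length and then at growing length.

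\subsection{Fixed length}

\begin{theorem}[Singleton bound at fixed length]\label{thm:fixed}
For all $n,k,q$, with $t=\lceil n/k^2\rceil$,
\[
  2^{-n}q^t\ \le\ M_k(n,q)\ <\ \binom nt(kn)^n\,q^t .
\]
\end{theorem}

\begin{proof}
The lower bound is Proposition~\ref{prop:greedy}(a). Put $K=kn$, and let
$|C|\ge\binom ntK^nq^t$.

\emph{Step 1 (spread families).} The \emph{core} of $F\subseteq C$ is the set of
positions where all words of $F$ agree. Call $F$ \emph{spread} if $|F|\ge2$ and, at
each position outside the core, each symbol occurs in at most $|F|/K$ words of $F$.

Every family of at least $K^n$ words has a spread subfamily. Indeed, while some
symbol at a position outside the core occurs in more than a $1/K$ fraction of the
words, keep only those words. Each step enlarges the core, so there are at most $n$
steps, and more than one word remains.

\emph{Step 2 (the victim).} Fix a $t$-set $T\subseteq[n]$. Call a codeword
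\emph{$T$-bad} if it lies in no spread family whose core contains $T$. By Step~1,
fewer than $K^n$ $T$-bad words share any given restriction to $T$. Thus fewer than
$K^nq^t$ words are $T$-bad, and some $x\in C$ is $T$-bad for no $T$.

\emph{Step 3 (the coalition).} Among the spread families containing $x$, let $F_1$
have a largest core $S_1$. For $i=2,\dots,k$, choose a spread family $F_i\ni x$
whose core $S_i$ contains $t$ positions outside $S_1\cup\dots\cup S_{i-1}$, or all
such positions if fewer remain. Put $U=\bigcup_iS_i$.

Choose $y^i\in F_i$ successively, so that at every position outside $S_i$ it differs
from each of $x,y^1,\dots,y^{i-1}$. This is possible because the requirement
excludes at most a fraction $k(n-1)/K<1$ of $F_i$. Then $y^i$ agrees with $x$
exactly on $S_i\ne[n]$. At each position outside $U$, the $k+1$ words have distinct
symbols.

\emph{Step 4 (the forgery).} Let $d=x$ on $U$, and let $y^1,\dots,y^k$ supply the
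other positions in cyclic order. Then $d\in\Sel$, and
\[
  \ag(d,x)=|U|,\qquad
  \ag(d,y^i)\le|S_1|+\Bigl\lceil\frac{n-|U|}k\Bigr\rceil .
\]
If $U=[n]$, then $x$ is framed. Otherwise $|U|\ge|S_1|+(k-1)t\ge kt$, so
$n-|U|\le k(k-1)t$. This gives $\ag(d,y^i)\le|S_1|+(k-1)t\le|U|$, and again $x$ is
framed.
\end{proof}

\subsection{Growing length}

The factor $(kn)^n$ makes Theorem~\ref{thm:fixed} vacuous when $q$ is fixed and $n$
grows. Over a small alphabet the members cannot be kept distinct, and their
coincidences may be irregular. The uniform rule is suited to this situation, since
it exposes every member by the same amount $1/|A(b)|$ whatever the pattern. Define
\[
  \psi(a,b):=\one\{a\notin A(b)\}\Bigl(1+\frac1{|A(b)|}\Bigr),
  \qquad
  \Psi:=\sum_{j=1}^n\psi(x_j,y_j).
\]
Under the uniform rule, $e_i(a,b)=\one\{b_i\ne a\}-\psi(a,b)$.
Lemma~\ref{lem:cyclic} therefore gives the criterion
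\begin{equation}\label{eq:criterion}
  \Psi+k^k\le\min_i\dist(x,y^i)
  \quad\Longrightarrow\quad y^1,\dots,y^k\text{ frame }x .
\end{equation}
Two inequalities control the \emph{deficit} $\Psi$, and neither involves $q$. For a
law $p$, let $\Phi(a,p):=\E\,\psi(a,b)$ with $b_1,\dots,b_k$ i.i.d.\ from $p$.

\begin{lemma}[Deficit inequalities]\label{lem:deficit}
\begin{enumerate}[label=(\alph*)]
\item If $a$ is fixed and $b_i\sim p_i$ are independent, then
$\E\,\psi(a,b)\le\frac1k\sum_i\Phi(a,p_i)$.
\item If $(a,b_1,\dots,b_k)$ is exchangeable, then
$\E\,\psi(a,b)\le(1+\frac1k)\Pr[a\ne b_1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $0<v\le1$, let $W_v$ contain each symbol other than $a$ independently with
probability $v$. For fixed $b$,
$\Pr[A(b)\subseteq W_v]=\one\{a\notin A(b)\}\,v^{|A(b)|}$. Hence
\[
  \psi(a,b)=\Pr[A(b)\subseteq W_1]+\int_0^1\Pr[A(b)\subseteq W_v]\,\frac{dv}v .
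\]
Averaging over $b$ turns each probability into $\E\prod_ip_i(W_v)$. By the AM--GM
inequality, this is at most $\frac1k\sum_i\E\,p_i(W_v)^k$. The $i$th summand is the
same probability for i.i.d.\ draws from $p_i$.

(b) Condition on the multiset of all $k+1$ symbols. Let $n_c$ be the multiplicities,
and let $\sigma$ be the number of symbols occurring once. Then
\[
  (k+1)\Pr[a\ne b_1]=\sigma+\sum_{c:\,n_c\ge2}\frac{n_c(k+1-n_c)}k .
\]
The function $\psi$ vanishes unless $a$ is one of the $\sigma$ symbols. The case
$\sigma=0$ is thus trivial, and $\sigma=k+1$ gives equality. Otherwise some $c$ has
$2\le n_c\le k$, so the display is at least $\sigma+1$. In that case
$|A(b)|\ge\sigma$ whenever $\psi\ne0$, so
$(k+1)\E\psi\le\sigma(1+1/\sigma)=\sigma+1$.
\end{proof}

\begin{theorem}[Singleton bound for the rate]\label{thm:rate}
For every $k\ge2$ and $\alpha>0$ there is $n_0$ such that
\[
  M_k(n,q)\le q^{(1/k^2+\alpha)n}\qquad\text{for all }n\ge n_0\text{ and all }q\ge2 .
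\]
Consequently $1/k^2-1/\log_2q\le R_k(q)\le1/k^2$.
\end{theorem}

\begin{proof}[Proof sketch; full proof in Appendix~\ref{app:rate}]
Suppose the code is much larger than $q^{\tau n}$, where $\tau>1/k^2$. For a set $T$
of $\tau n$ positions, almost every codeword $x$ lies in a nearly equidistant family
that is constant on $T$. By Lemma~\ref{lem:deficit}(b), the family can be chosen so
that its deficit against $x$ is at most about $1+1/k$ times its common distance $D$.
A coloring theorem supplies $k$ disjoint sets $T$ with nearly the same $D$. Draw one
member from each family. By Lemma~\ref{lem:deficit}(a), the expected deficit is at
most about $(1+\frac1k)\frac{1-k\tau}{1-\tau}D$. This is less than $D$ exactly when
$\tau>1/k^2$, so \eqref{eq:criterion} applies.
\end{proof}

\subsection{The number of keys}

\begin{corollary}[Key count]\label{cor:keys}
Fix $k$. For any sequence of $k$-traceability codes whose sizes $M$ tend to
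infinity, with arbitrary lengths $n$ and alphabet sizes $q$,
\[
  \liminf\frac{nq}{\log_2M}\ \ge\ \frac{k^2q_k}{\log_2q_k}.
\]
The right side is asymptotic to $k^4/(2\log_2k)$ as $k\to\infty$.
\end{corollary}

\begin{proof}
Passing to subsequences leaves three cases. If $n$ is bounded, then $q\ge M^{1/n}$
and the ratio diverges. If $n\to\infty$ and $q<q_k$, it diverges by
Theorem~\ref{thm:threshold}. If $n\to\infty$ and $q\ge q_k$, it is at least
$(k^2-o(1))\,q/\log_2q$ by Theorem~\ref{thm:rate}, and $q/\log_2q$ increases for
$q\ge3$.
\end{proof}

\section{Numerical Probes}\label{sec:numerics}

The table gives the framing value of the uniform law on each side of the threshold,
computed from \eqref{eq:G} below. The zero for $k=2$ explains why that case needed a
separate argument. The case $k=4$ is the first in which the threshold is below every
alphabet size covered by \citet{kab04} and \citet{ben}.

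\begin{center}
\begin{tabular}{@{}rrrr@{}}
\toprule
$k$ & $q_k$ & $G$ at $q=q_k-1$ & $G$ at $q=q_k$\\
\midrule
2 & 3 & $0$ & $-1/9$\\
3 & 8 & $2/343$ & $-7/256$\\
4 & 14 & $0.0118$ & $-0.0041$\\
5 & 23 & $0.0034$ & $-0.0045$\\
\bottomrule
\end{tabular}
\end{center}

\section{Discussion and Limitations}\label{sec:discussion}

\paragraph{Summary.}
Dropping the minimum-distance condition lowers the smallest usable alphabet from
$k^2+1$ to $k^2-\lfloor k/2\rfloor$. It changes neither the exponent at fixed length
nor the limiting rate over large alphabets.

\paragraph{Scope of the guarantees.}
The limits proved here belong to nearest-codeword tracing. Other tracing rules work
over $k+1$ symbols, and randomized fingerprinting with a small error probability is
a different model. The converse in Theorem~\ref{thm:threshold} uses compactness and
gives no explicit length. Theorem~\ref{thm:rate} uses Ramsey numbers, so its $n_0$
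is large.

\paragraph{Future work.}
We do not determine $R_k(q)$ for a fixed $q\ge q_k$, or the best constant in
Theorem~\ref{thm:fixed}. Below the threshold, our proof shows that
$\delta$-separated traceability codes have bounded size for each $\delta>0$. We do
not know whether the size is bounded without separation.

\appendix
\section{Notation}

\begin{center}
\begin{tabular}{@{}ll@{}}
\toprule
\textbf{Symbol} & \textbf{Meaning}\\
\midrule
$n,\ q,\ k$ & length, alphabet size, coalition size\\
$x,\ y^1,\dots,y^k,\ d$ & victim, coalition, forgery\\
$a,\ b=(b_1,\dots,b_k)$ & symbols of the victim and the coalition at one position\\
$A(b),\ N_{\min}(b)$ & admissible set, least multiplicity in it\\
$e_i,\ g,\ G$ & advantage over member $i$, value of a position, framing value\\
$\psi,\ \Psi,\ \Phi$ & deficit at one position, in total, and under i.i.d.\ draws\\
\bottomrule
\end{tabular}
\end{center}

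\section{Deferred Proofs and Supporting Statements}\label{app:proofs}

\subsection{Proofs for the framing value}\label{app:sign}

Let $a,b_1,\dots,b_k$ be i.i.d.\ with law $p$. Call one of these $k+1$ draws
\emph{lone} if no other draw has its symbol. Put
\[
  m_r:=\sum_cp_c^r,\qquad Z:=\one\{a\notin A(b)\}\,\frac{N_{\min}(b)-1}k .
\]
Then $g=1-N_a/k-(1+1/k)\one\{a\notin A(b)\}-Z$, and taking expectations gives
\begin{equation}\label{eq:G}
  G(p)=\sum_cp_c\,h_0(p_c)-\E Z,
  \qquad h_0(v):=1-v-\Bigl(1+\frac1k\Bigr)(1-v)^k .
\end{equation}

\begin{lemma}[Location of the sign change]\label{lem:uniform}
If $q\ge q_k$, then $h_0(1/q)\le0$. If $k\ge4$ and $q=q_k-1$, then
$h_0(1/q)>9/(8q^2)$.
\end{lemma}

\begin{proof}
Put $w=2k+1$. Then $q_k$ is the least integer $q$ with $2q-1\ge(k-1)w$. Moreover
$h_0(1/q)=(1-1/q)(1-e^{-\Lambda})$, where
\[
  \Lambda=(k-1)\ln\frac q{q-1}-\ln\frac{k+1}k
         =2(k-1)\artanh\frac1{2q-1}-2\artanh\frac1w .
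\]
The function $\artanh$ is increasing and convex on $[0,1)$ and vanishes at $0$.
Hence $q\ge q_k$ gives $\Lambda\le0$.

Let $q=q_k-1$, so that $(k-1)w-(2q-1)\ge1$. We use
$z\le\artanh z\le z+z^3/(3(1-z^2))$ and $w^2-1\ge4q$ to obtain
\[
  \Lambda\ge\frac2{w(2q-1)}-\frac2{3w(w^2-1)}\ge\frac5{6wq},
  \qquad
  1-e^{-\Lambda}\ge\frac\Lambda{1+\Lambda}\ge\frac5{6wq+5}\ge\frac4{5wq}.
\]
For $k\ge5$ we have $q-1\ge k^2-k-1\ge3w/2$, so $h_0(1/q)\ge6/(5q^2)$. For $k=4$ we
have $q=13$ and $h_0(1/13)=444/13^4>2/13^2$.
\end{proof}

Define $\theta_3=5/8$, $\theta_4=2/5$, and $\theta_k=3/(k+2)$ for $k\ge5$.

\begin{lemma}[A heavy symbol]\label{lem:heavy}
If $k\ge3$ and some symbol has probability $v\in[\theta_k,1)$, then $G(p)>0$.
\end{lemma}

\begin{proof}
Given the $k+1$ draws, let $S$ be the sum of $kg$ over the $k+1$ choices of which
draw plays the role of $a$. Then $\E S=k(k+1)G(p)$. A symbol of multiplicity
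$n_c\ge2$ contributes $n_c(k+1-n_c)$ to $S$. A lone draw contributes minus the least
multiplicity among the other symbols present. This contribution is $-1$ if there is
a second lone draw, and it is always at least $-k$. In particular $S\ge-(k+1)$.

Let $L$ be the multiplicity of the heavy symbol. If $L\ge k$, then $S=0$. If
$2\le L\le k-1$, we claim that $S\ge(L-1)(k+1-L)$. The heavy symbol contributes
$L(k+1-L)$. If the number of lone draws is not one, they cost at most $k+1-L$ in
total. If there is exactly one, then some other symbol $c$ has $n_c\ge2$, and its
contribution, which is at least $n_c$, covers the cost of the lone draw. This proves
the claim.

Put $z=v/(1-v)$. Since $\binom{k+1}l(k+1-l)=(k+1)\binom kl$, averaging over the
binomial variable $L$ gives
\[
  \E S\ge(k+1)(1-v)^{k+1}P(z),\qquad
  P(z):=\sum_{l=2}^{k-1}(l-1)\binom klz^l-1-(k+1)z .
\]
The ratio $P(z)/z$ is increasing, so it suffices to check $v=\theta_k$. For $k=3$,
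$P(5/3)=2/3$. For $k=4$, $P(2/3)=19/27$. For $k\ge5$, keeping only $l=2$ in the sum
gives $P(3/(k-1))\ge(k-4)/(2k-2)>0$.
\end{proof}

\begin{lemma}[The correction term]\label{lem:Z}
If $k\ge4$, then $\E Z\le\frac98m_3$.
\end{lemma}

\begin{proof}
Let $\mathcal E$ be the event that $a$ is the only lone draw. The variable $Z$
vanishes outside $\mathcal E$, and $N_{\min}(b)-1$ is at most the number of $i\ne1$
with $b_i=b_1$. Hence $\E Z\le\frac{k-1}k\Pr[\mathcal E,\ b_1=b_2]$. On the latter
event, $b_3$ equals $b_1$ or one of $b_4,\dots,b_k$.

Given $b_1=b_2=b_3$, the other $k-2$ draws are exchangeable, and at most one of them
is the only lone draw. Given $b_1=b_2$ and $b_3=b_4$, the same holds for the other
$k-3$ draws. Therefore
\[
  \Pr[\mathcal E,\ b_1=b_2]\le\frac{m_3}{k-2}+(k-3)\frac{m_2^2}{k-3}.
\]
By Cauchy--Schwarz, $m_2^2\le m_3$. Thus
$\E Z\le\frac{(k-1)^2}{k(k-2)}m_3\le\frac98m_3$.
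\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sign}]
(a) The uniform law has $G=h_0(1/q)-\E Z$. The first term is nonpositive by
Lemma~\ref{lem:uniform}. Also $\E Z>0$, because $b_1=\dots=b_k\ne a$ has positive
probability.

(b) Adding symbols of probability zero, we may take $q=q_k-1$. Put $u=1/q$ and
$\theta=\theta_k$, so that $u<\theta$. By Lemma~\ref{lem:heavy}, we may assume that
all $p_c\le\theta$. We exhibit a function $\varphi$, with tangent line $\ell$ at
$u$, such that
\[
  G(p)\ge\sum_c\varphi(p_c),\qquad \varphi(u)>0,\qquad
  \varphi\ge\ell\ \text{ on }[0,\theta].
\]
These give $G(p)\ge\sum_c\ell(p_c)=q\varphi(u)>0$.

\emph{The case $k=3$.} Here $u=1/7$ and $Z=\frac23\one\{b_1=b_2=b_3\ne a\}$. By
\eqref{eq:G}, $G(p)=\sum_c\varphi(p_c)$ with
$3\varphi(v)=-v+9v^2-14v^3+6v^4$. We have $\varphi(1/7)=2/2401$ and
\[
  3\bigl(\varphi(v)-\ell(v)\bigr)
  =\Bigl(v-\frac17\Bigr)^2\Bigl(6v^2-\frac{86}7v+\frac{263}{49}\Bigr).
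\]
The last factor decreases on $[0,1]$ and equals $51/1568>0$ at $v=5/8$.

\emph{The case $k\ge4$.} Put $h(v)=h_0(v)-\frac98v^2$ and $\varphi(v)=vh(v)$. The
first two properties follow from \eqref{eq:G} and Lemmas~\ref{lem:Z}
and~\ref{lem:uniform}. For the third, note that
\[
  \varphi''(v)=(k+1)(1-v)^{k-2}\bigl(2-(k+1)v\bigr)-2-\tfrac{27}4v
\]
is positive at $0$, decreases on $[0,2/(k+1)]$, and is negative afterwards. So
$\varphi$ is convex on some interval $[0,v^*]$ and concave on $[v^*,1]$.

It suffices to show that $\varphi(\theta)>\ell(\theta)$. Indeed, this forces
$u<v^*$, so $\varphi\ge\ell$ on $[0,v^*]$ by convexity. If $v^*<\theta$, concavity
extends the inequality to $[v^*,\theta]$.

We have $\ell(\theta)=\theta h(u)+u(\theta-u)h'(u)$. It is therefore enough that
$h(\theta)>h(u)+\kappa u$ for some $\kappa\ge\max\{0,h'(u)\}$. Note that
$h(0)=-1/k$ and $h'(v)=(k+1)(1-v)^{k-1}-1-\frac94v\le k$. Hence $\kappa=k$ is
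allowed, and $h(u)+ku\le2k/q-1/k$.
\begin{itemize}
\item For $k=4$, we have $h(1/13)<0.009$ and $h'(1/13)<3$. With $\kappa=3$,
$h(u)+\kappa u<0.24<0.258=h(2/5)$.
\item For $k=5$, we have $2k/q-1/k=14/55<0.26$, while $h(3/7)>0.29$.
\item For $k\ge6$, the bound $q\ge k(k-1)$ gives $2k/q-1/k\le7/30$. Since
$\theta\le3/8$ and $k\theta\ge9/4$, we have
$h(\theta)\ge\frac58-\frac76e^{-9/4}-\frac{81}{512}>0.34$.\qedhere
\end{itemize}
\end{proof}

\subsection{Proofs for the rate bound}\label{app:rate}

\begin{fact}[\citealp{afl}]\label{fact:afl}
If $m\ge ks+(r-1)(k-1)$, then every coloring of the $s$-subsets of $[m]$ with $r$
colors has $k$ pairwise disjoint sets of the same color.
\end{fact}

\begin{proposition}[Separated codes]\label{prop:separated}
Let $\tau\in(1/k^2,1/k)$ be rational and let $\delta\in(0,1/2)$. There are
$m,B',n_1$, depending only on $k,\tau,\delta$, with the following property. If
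$n\ge n_1$ and $m\mid n$, every $\delta$-separated $k$-traceability code
$C\subseteq[q]^n$ has $|C|<B'q^{\tau n}$.
\end{proposition}

\begin{proof}
\emph{Step 1 (constants).} Put
\[
  \beta=\frac{1-k\tau}{1-\tau},\qquad
  \rho=\Bigl(1+\frac1k\Bigr)\beta,\qquad
  \varepsilon=\frac{(1-\rho)\delta}5,\qquad
  r=\lceil1/\varepsilon\rceil .
\]
The inequality $\rho<1$ is equivalent to $\tau>1/k^2$, so $\varepsilon>0$. Cover
$[\delta n,n]$ by $r$ \emph{windows} $[D,D+\varepsilon n]$, each with
$D\ge\delta n$. Fix an integer $N\ge1+k^2/\varepsilon$. By Ramsey's theorem there is
$B=B(r,N)$ such that any $B$ codewords include $N$ whose pairwise distances lie in
one window.

Choose $m$ so that $s=\tau m$ is an integer and $m\ge ks+(r-1)(k-1)$. This is
possible because $k\tau<1$. Put $B'=3\binom msB$, and suppose that
$|C|\ge B'q^{\tau n}$.

\emph{Step 2 (good pairs).} Let $T\subseteq[n]$ have size $\tau n$. Call $(x,T)$
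\emph{good} if $x$ lies in a family $F\subseteq C$ of $N$ words with two properties.
First, the words of $F$ agree on $T$, and their pairwise distances lie in one window
$[D,D+\varepsilon n]$. Second, if $p_j$ is the law of the $j$th symbol of a uniform
word of $F\setminus\{x\}$, then
\begin{equation}\label{eq:good}
  \sum_{j=1}^n\Phi(x_j,p_j)\le\Bigl(1+\frac1k\Bigr)(D+\varepsilon n)+\varepsilon n .
\end{equation}

Every $F$ with the first property contains a word $x$ with the second. To see this,
draw $x$ uniformly from $F$, and draw $y^1,\dots,y^k$ independently and uniformly
from $F\setminus\{x\}$. The $y^i$ fail to be distinct with probability at most
$\binom k2/(N-1)\le\varepsilon/2$, and always $\Psi\le2n$. Given that they are
distinct, the $k+1$ words are exchangeable. Lemma~\ref{lem:deficit}(b), summed over
positions, then bounds the conditional mean of $\Psi$ by
$(1+1/k)(D+\varepsilon n)$. Thus \eqref{eq:good} holds on average over $x$.

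Consequently any $B$ codewords that agree on $T$ include a word $x$ with $(x,T)$
good. For each $T$, fewer than $Bq^{\tau n}$ codewords fail to be good.

For every good pair, fix a witnessing family $F(x,T)$ and its window, and write
$\Phi_j(x,T)=\Phi(x_j,p_j)$. These numbers lie in $[0,2]$ and vanish for $j\in T$.

\emph{Step 3 (a random partition).} Choose $x\in C$ uniformly. Independently, choose
a uniformly random ordered partition of $[n]$ into $m$ equal parts. For
$S\subseteq[m]$, let $T_S$ be the union of the parts indexed by $S$. By Step~2, with
probability at least $2/3$ the pair $(x,T_S)$ is good for every $s$-set $S$.

Fix $S\subseteq S'\subseteq[m]$ with $|S|=s$ and $|S'|=ks$, and condition on a good
value of $(x,T_S)$. Then $[n]\setminus T_{S'}$ is a uniformly random subset of
$[n]\setminus T_S$ of relative size $\beta$. The sum of $\Phi_j(x,T_S)$ over this
subset has mean $\beta\sum_j\Phi_j(x,T_S)$. Its variance is at most $4n$, because
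the membership indicators are negatively correlated. By Chebyshev's inequality,
\begin{equation}\label{eq:thin}
  \sum_{j\notin T_{S'}}\Phi_j(x,T_S)\le\beta\sum_{j=1}^n\Phi_j(x,T_S)+\varepsilon n
\end{equation}
fails with probability at most $4/(\varepsilon^2n)$. There are at most $3^m$ pairs
$(S,S')$. For large $n$ we can therefore fix $x$ and a partition such that all pairs
$(x,T_S)$ are good and \eqref{eq:thin} always holds.

\emph{Step 4 (the coalition).} Color each $s$-set $S$ by the window of $(x,T_S)$.
Fact~\ref{fact:afl} gives disjoint sets $S_1,\dots,S_k$ with a common window
$[D,D+\varepsilon n]$. Let $S'$ be their union. Independently for each $i$, draw
$y^i$ uniformly from $F(x,T_{S_i})\setminus\{x\}$.

At each position of $T_{S'}$ some member agrees with $x$, so $\psi$ vanishes there.
At the other positions apply Lemma~\ref{lem:deficit}(a), followed by
\eqref{eq:thin} and \eqref{eq:good}:
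\[
  \E\Psi\le\frac1k\sum_{i=1}^k\sum_{j\notin T_{S'}}\Phi_j(x,T_{S_i})
  \le\rho(D+\varepsilon n)+2\varepsilon n
  \le D-2\varepsilon n .
\]
The last inequality uses $(1-\rho)D\ge5\varepsilon n$. Some outcome therefore has
$\Psi\le D-2\varepsilon n$, while $\dist(x,y^i)\ge D$ for all $i$. Once
$2\varepsilon n\ge k^k$, criterion \eqref{eq:criterion} shows that $x$ is framed, a
contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Choose $\tau$ and $\delta$ as in Proposition~\ref{prop:separated}, with
$\lambda:=\tau+H(\delta)+\delta<1/k^2+\alpha$. Round $n$ up to a multiple $n'$ of
$m$. For $n\ge n_1$, monotonicity and Propositions~\ref{prop:greedy}(b)
and~\ref{prop:separated} give
\[
  M_k(n,q)\le B'q^{\lambda n'}\le q^{\lambda(n+m)+\log_2B'} .
\]
The exponent does not depend on $q$, and it is below $(1/k^2+\alpha)n$ for large
$n$. The lower bound on $R_k(q)$ follows from Proposition~\ref{prop:greedy}(a).
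\end{proof}

\end{document}
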